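# The Worst-Case Price of Sensing Efficiency for Estimating Scalar Targets in Network Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mobile agents that visit the nodes (targets) of a network to keep the mean Kalman–Bucy error covariance of scalar target states small. The receding horizon controller of Welikala and Cassandras is built on a substitute objective, the *sensing efficiency*, which is the fraction of the accumulated covariance that accrues under observation. We determine how much this substitution can lose over long missions when it is optimized centrally and exactly. For identical unstable targets with drift $A$, noise intensity $Q$ and sensor gain $G$, and at least $c$ targets per agent ($c$ a positive integer), the worst-case loss factor over all networks is exactly $\frac12\big(1+\sqrt{1+QG/(cA^2)}\big)$. If the target parameters may vary, the loss is unbounded even with one agent and three targets. As travel times vanish, the worst-case factor is exactly $2$, or $3/2$ if no target is stable. Finally, for unstable targets, we give a corrected ratio objective that loses nothing and remains unimodal in one dwell-time.

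## I. Introduction

This paper concerns the choice of objective in persistent monitoring. A team of agents moves on a graph of targets, each of which has a scalar linear stochastic state that is observed only while an agent dwells there. The quantity to be minimized is the mean total error covariance $J_T$.

Earlier work optimizes parametrized trajectories for the mean error [3], or periodic trajectories for the peak error [4]. For sensors that switch instantaneously, [5] gives a convex lower bound on the long-run error and periodic schedules that approach it. A distributed on-line alternative is event-driven receding horizon control (RHC), developed in [2] for deterministic uncertainty dynamics and in [1] for estimation.

The controller in [1] optimizes the length of its own planning horizon, and a local version of $J_T$ would then make every dwell-time zero. It therefore uses a local version of a ratio $\hat J_T$, whose negative is the sensing efficiency. From the form of this ratio and from simulations, [1] argues that $J_T$ and $\hat J_T$ are equally suitable global objectives. The natural ways to improve the controller are larger neighborhoods, longer plans and better solvers, and their ideal limit is the exact optimization of $\hat J_T$. We ask how good that limit is.

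We obtain four results.

1. For unstable targets, the numerator of $\hat J_T$ obeys a conservation law, which bounds the loss. For every unstable target model, we construct planar networks of identical targets that approach the bound (Theorems 1 and 2). Both theorems cover a class of ratio objectives.
2. No bound independent of the target parameters exists, even for one agent and three unstable targets (Theorem 3).
3. As travel times vanish, the sharp bound is $2$, and $3/2$ without stable targets (Theorem 4).
4. For unstable targets, one numerator in our class has no loss, and it is unique up to scaling. It retains the unimodality property of [1, Thm. 1] (Theorem 5).

To our knowledge, no quantitative comparison of $J_T$ and $\hat J_T$ has been proved before. Lower bounds for local patrolling rules, such as [8], exploit a lack of information, whereas ours hold with full information. We borrow three ideas. For the objective of [1], the conservation law is the scalar information balance of the Kalman–Bucy filter [6], [7]. The Jensen and fast-switching arguments in Lemmas 2(a) and 3(c) are scalar forms of those in [5]. Equally spaced cyclic patrols are classical [9].

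Section II defines the problem and Section III collects preliminary results. Sections IV and V treat general and vanishing travel times, respectively. Section VI gives the corrected objective, Section VII revisits the simulations of [1], and Section VIII concludes.

## II. Problem Formulation

**Network and Agents.** There are $M$ targets, which form a strongly connected graph with travel times $\rho_{ij}>0$, and $N\le M$ agents, which start at distinct targets. An agent alternates between dwelling at a target, possibly for zero time, and traversing a whole edge. A *schedule* is a set of agent trajectories in which no two agents are ever at the same target. We set $\eta_i(t)=1$ if an agent is at target $i$, and $\eta_i(t)=0$ otherwise.

**Covariance Dynamics.** The error covariance of target $i$ satisfies
$$\dot\Omega_i=2A_i\Omega_i+Q_i-\eta_iG_i\Omega_i^2,\qquad Q_i,G_i>0. \tag{1}$$
The target is *unstable* if $A_i>0$ and *stable* if $A_i<0$. If $\eta_i$ is replaced by a constant duty cycle $p\in(0,1]$, the equilibrium of (1) and its inverse function are
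$$\omega_i(p)=\frac{A_i+\sqrt{A_i^2+Q_iG_ip}}{G_ip},\qquad d_i(x)=\frac{2A_ix+Q_i}{G_ix^2}. \tag{2}$$
Both are decreasing. The function $1/\omega_i(p)=(\sqrt{A_i^2+Q_iG_ip}-A_i)/Q_i$ is concave, so $\omega_i$ is convex. We write $\Omega_{i,ss}=\omega_i(1)$.

**Assumption 1.** For every $i$, $\Omega_i(0)>\Omega_{i,ss}$ and $2A_i\Omega_i(0)+Q_i>0$.

This is the assumption of [1], and it holds throughout the paper. It says that $0<d_i(\Omega_i)<1$ at $t=0$. The same then holds for all $t$, since each finite endpoint of this range is an equilibrium of one mode of (1), and the other mode points inward.

**Global Objectives.** Given *rewards* $g_i(\cdot)>0$, define
$$J_T=\frac1T\int_0^T\sum_i\Omega_i\,dt,\qquad R_T=\frac1T\int_0^T\sum_i\eta_i\,g_i(\Omega_i)\,dt,\qquad E_T=\frac{R_T}{J_T}. \tag{3}$$
The objective of [1] is $\hat J_T=-E_T$ with the *covariance reward* $g_i(x)=x$.

The *yield* of a reward is $\chi_i(p)=p\,g_i(\omega_i(p))$, the reward rate at duty cycle $p$. We call the reward *regular* if $\chi_i$ extends to a continuous, concave, nondecreasing function on $[0,1]$. All rewards below are regular. For the covariance reward,
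$$\chi_i(p)=\big(A_i+\sqrt{A_i^2+Q_iG_ip}\big)/G_i. \tag{4}$$

**The Price of Efficiency.** Let $J_T^*=\inf J_T$ and $E_T^*=\sup E_T$ over all schedules. A family of schedules $(\pi_T)_{T>0}$ is *efficient* if $E_T(\pi_T)/E_T^*\to1$. For a given network, define
$$\underline\Pi=\inf\ \liminf_{T\to\infty}\frac{J_T(\pi_T)}{J_T^*},\qquad \overline\Pi=\sup\ \limsup_{T\to\infty}\frac{J_T(\pi_T)}{J_T^*},$$
where the infimum and supremum are over efficient families. Thus $1\le\underline\Pi\le\overline\Pi$. We prove upper bounds for $\overline\Pi$ and lower bounds for $\underline\Pi$, so no result depends on tie-breaking.

## III. Preliminary Results

We drop the index $i$ when only one target model is involved. The *cost* of a set of targets is the sum of their covariances.

**Lemma 1.** Let $V(x)=\int_{\Omega_{ss}}^x\frac{\chi(d(z))}{2Az+Q}\,dz$. Under any schedule,
$$\int_{t_0}^{t_1}\eta\,g(\Omega)\,dt=\int_{t_0}^{t_1}\chi(d(\Omega))\,dt+V(\Omega(t_0))-V(\Omega(t_1)). \tag{5}$$

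*Proof:* By (1) and (2), $\dot\Omega=(2A\Omega+Q)(1-\eta/d(\Omega))$. Since $g(x)=\chi(d(x))/d(x)$, we get $\frac{d}{dt}V(\Omega)=\chi(d(\Omega))-\eta g(\Omega)$. ∎

For the covariance reward, (5) reads
$$\int_{t_0}^{t_1}\eta\,\Omega\,dt=\int_{t_0}^{t_1}\frac{2A+Q/\Omega}{G}\,dt+\frac1G\log\frac{\Omega(t_0)}{\Omega(t_1)}. \tag{6}$$
The integrand on the right is at most $\Omega_{ss}$.

Define the *total yield* $Y(t)=\sum_i\chi_i(d_i(\Omega_i(t)))$. A bar denotes a mean over a time interval, and $\bar d_i$ is the mean of $d_i(\Omega_i)$.

**Lemma 2.** The following hold, with constants in (a) and (b) that do not depend on the schedule or the travel times.

(a) On any interval of length $D$,
$$\sum_i\bar d_i\le N+O(1/D),\qquad \bar\Omega_i\ge\omega_i(\bar d_i),\qquad \bar Y\le\sum_i\chi_i(\bar d_i).$$

(b) On $[0,T]$, $R_T\le\bar Y+O(1/T)$.

(c) If all targets are unstable, then $R_T=\bar Y+o(1)$ along any family of schedules with bounded $J_T$.

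*Proof:* (a) Lemma 1 with $g=1$ gives $\int d(\Omega)\,dt\le\int\eta\,dt+1/(G\Omega_{ss})$. Sum over the targets and use $\sum_i\eta_i\le N$. The other two inequalities are Jensen's.

(b) This follows from (5) and $V\ge0$.

(c) For $t\in[T-1,T]$, (1) gives $2A\Omega(T)+Q\le e^{2A}(2A\Omega(t)+Q)$. Integrating over $t$ shows that $\Omega(T)=O(T)$. Since $\chi$ is bounded, $V(\Omega(T))=O(\log T)$, and (5) gives the claim. ∎

**Lemma 3.** (a) The agents can pass from any set of $N$ occupied targets to any other in at most $NM$ edge traversals.

(b) A dwell of length $u$ ends with $\Omega\le\Omega_{ss}+1/(Gu)$. Moreover, $J_T^*$ is bounded in $T$.

(c) Let $\eta$ be eventually periodic. If its period tends to $0$ and its duty cycle tends to $p\in(0,1]$, then $\limsup_{t\to\infty}|\Omega(t)-\omega(p)|\to0$.

*Proof:* (a) Take a simple path from a target to be vacated to a target to be filled. Move the last agent on the path to its end. Then move the preceding agent to the place just vacated, and so on. At most $N$ such paths are needed.

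(b) During a dwell, $z=\Omega-\Omega_{ss}$ satisfies $\dot z\le-Gz^2$, which gives the inequality. By (a), some periodic schedule dwells at every target, and this keeps all covariances bounded.

(c) The bounded variable $y=1/\Omega$ satisfies $\dot y=G(\eta-d)$ with $d=(2Ay+Qy^2)/G\in(0,1)$. Its period map is increasing, so $y$ converges to a periodic solution. On that solution, the mean of $d$ equals the duty cycle, and $|\dot y|\le G$. Hence $d\to p$ uniformly, and $\Omega=\omega(d)\to\omega(p)$. ∎

## IV. The Price Under General Travel Times

### A. Upper Bound

Let $\mathcal P=\{p\in[0,1]^M:\sum_ip_i\le N\}$ and $\mathcal R(p)=\sum_i\chi_i(p_i)$.

**Theorem 1.** If all targets are unstable and $\mathcal R(0)>0$, then
$$\overline\Pi\le\max_{p\in\mathcal P}\mathcal R(p)\big/\mathcal R(0). \tag{7}$$
In particular, identical targets with a common reward and $M\ge cN$, $c\ge1$, satisfy $\overline\Pi\le\chi(1/c)/\chi(0)$.

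*Proof:* Choose $\pi_T^*$ with $J_T(\pi_T^*)/J_T^*\to1$. Since $Y\ge\mathcal R(0)$, Lemmas 3(b) and 2(c) give $R_T(\pi_T^*)\ge\mathcal R(0)-o(1)$. By Lemma 2(a) and (b), every family has $R_T\le\max_{\mathcal P}\mathcal R+o(1)$. For an efficient family, (7) now follows from
$$\frac{J_T(\pi_T)}{J_T(\pi_T^*)}=\frac{R_T(\pi_T)}{R_T(\pi_T^*)}\cdot\frac{E_T(\pi_T^*)}{E_T(\pi_T)}.$$
For identical targets, concavity gives $\mathcal R(p)\le M\chi(N/M)\le M\chi(1/c)$. ∎

### B. Rings

To approach this bound, an efficient schedule must keep almost all agents sensing, while a schedule with small $J_T$ must keep almost all of them traveling. We obtain both behaviors from one structure. A ring with an agent at each site needs no travel between sites, but removing a single agent forces all the others to move.

Fix a target model with $A>0$, and put $a=2A$ and $X=\Omega_{ss}+Q/a$. A target that has been unobserved for time $s$ has covariance at least
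$$\Omega^0(s)=Xe^{as}-Q/a.$$

A *site* consists of a *hub* target and possibly some *leaf* targets, each joined to the hub by an edge with travel time $\rho_0$. A *ring* is a cycle of $\ell\ge3$ sites whose consecutive hubs are joined by *long edges* with travel time $\rho$. All edges are undirected. The *nominal cost* of a ring is
$$\Phi_\ell(\rho)=\frac{X(\ell-1)}{a\rho}\exp\Big(\frac{a\rho\,\ell}{\ell-1}\Big). \tag{8}$$

**Lemma 4.** Suppose that a ring has $\ell-1$ agents.

(a) They can achieve a long-run mean cost of at most $L\Phi_\ell(\rho)$, where $L$ does not depend on $\rho$.

(b) Let $\theta>0$. If $\ell$ is large enough and there are no leaves, they can achieve at most $(1+\theta)\Phi_\ell(\rho)$ for all large $\rho$.

*Proof:* Let the agents *circulate* in one direction, spending time $u$ in each site. Start them on consecutive hubs and release them, the front one first, at intervals $(\rho+u)/(\ell-1)$. Each site is then visited once every $h=\ell(\rho+u)/(\ell-1)$ time units, and no two agents meet.

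(a) Fix $u$ large enough for a unit dwell at every target of any site. By Lemma 3(b), $\Omega\le(X+1/G)e^{at}$ at time $t$ after such a dwell. Each target thus has long-run mean covariance at most $(X+1/G)e^{ah}/(ah)$. Since $\rho\le h\le\ell\rho/(\ell-1)+2u$, the claim follows.

(b) Take $u=\sqrt\ell$. Each absence lasts $h-u=(\ell\rho+u)/(\ell-1)$, and it adds at most $(X+1/(Gu))e^{a(h-u)}/a$ to $\int\Omega\,dt$. By (6), each dwell adds $O(\rho)$. The ring receives $\ell/h\le(\ell-1)/\rho$ visits per unit time. As $\rho\to\infty$, the mean cost is therefore at most
$$\Big(1+\frac1{GX\sqrt\ell}\Big)e^{a\sqrt\ell/(\ell-1)}\,\Phi_\ell(\rho)+O(1).$$
The factor before $\Phi_\ell(\rho)$ tends to $1$ as $\ell\to\infty$. ∎

Now let a ring be attached to the rest of a network only by *bridges*, which are edges at its hubs with travel times greater than $D$. A *window* is a time interval of length $D$. For a given window, we use the following terms.

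- An agent *belongs* to the ring if it is on the ring at some time in the window.
- The *deficit* of the ring is $\ell$ minus the number of agents that belong to it.
- The ring is *understaffed* if its deficit is at least $1$.
- The ring is *stalled* if it is understaffed and $\tau\le\ell-2$, where $\tau$ is the mean number of agents on its long edges.

A ring with deficit at least $2$ is necessarily stalled.

**Lemma 5.** Fix $\ell\ge3$, $\theta\in(0,1)$ and $\Lambda,s_0>0$. Let $\rho$ be large enough, and then let $D$ be large enough. Under any schedule, in any window in which the ring is understaffed:

(a) its mean cost is at least $(1-\theta)\Phi_\ell(\rho)$;

(b) if it is stalled, its mean cost is at least $\Lambda\Phi_\ell(\rho)$;

(c) if it is not stalled, the mean number of sites containing a target with covariance below $\Omega^0(s_0)$ is at most $2$.

*Proof:* Call a site *attended* when an agent is at one of its targets or on one of its internal edges. A *gap* is a maximal subinterval of the window in which a given site is unattended.

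At most $\ell-1$ agents belong to the ring, and those on long edges attend no site. Hence the gaps of all sites have total length at least $(1+\tau)D$.

A gap begins either at the start of the window or with a departure onto a long edge or a bridge. At most $\tau D/\rho$ of these trips finish inside the window, and each agent begins at most one that does not. The number of gaps is thus at most
$$\tau D/\rho+2\ell=xD/\rho,\qquad\text{where }\ \delta=2\ell\rho/D,\quad x=\tau+\delta.$$
We take $D$ so large that $\delta\le1/2$.

A gap of length $s$ adds at least $K(s)=\int_0^s\Omega^0(t)\,dt$ to the integrated covariance of the hub. The function $K$ is convex, and $\psi(s)=K(s)/s$ is increasing. By Jensen's inequality, the mean cost is at least $(1+\tau)\,\psi\big(\rho(1+\tau)/x\big)$.

The argument of $\psi$ here is at least $\rho$, and $\psi(s)\sim Xe^{as}/(as)$ as $s\to\infty$. For large $\rho$, the mean cost is therefore at least $(1-\theta/2)F(x)$, where
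$$F(x)=\frac{Xx}{a\rho}\exp\Big(a\rho\Big(1+\frac{1-\delta}{x}\Big)\Big).$$
If $a\rho\ge2\ell$, then $F$ is decreasing on $(0,\ell]$.

For (a), we have $x\le\ell-1+\delta$, and $F(\ell-1+\delta)\to\Phi_\ell(\rho)$ as $D\to\infty$.

For (b), we have $x\le\ell-2+\delta$, and $F(\ell-2+\delta)\to\Phi_{\ell-1}(\rho)$ as $D\to\infty$. Moreover,
$$\frac{\Phi_{\ell-1}(\rho)}{\Phi_\ell(\rho)}=\frac{\ell-2}{\ell-1}\exp\Big(\frac{a\rho}{(\ell-1)(\ell-2)}\Big)\to\infty\quad\text{as }\rho\to\infty.$$

For (c), the mean number of attended sites is at most $\ell-1-\tau<1$. Any other site counted in (c) is in the first $s_0$ time units of a gap. The mean number of such sites is at most $s_0x/\rho\le s_0\ell/\rho\le1$. ∎

### C. A Matching Lower Bound

**Theorem 2.** Fix $A,Q,G>0$, a regular reward and an integer $c\ge1$. Over all networks of identical targets with these data and $M\ge cN$,
$$\sup\underline\Pi=\sup\overline\Pi=\frac{\chi(1/c)}{\chi(0)},$$
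where the right side is $\infty$ if $\chi(0)=0$. Undirected planar networks suffice to approach the supremum.

*Proof:* Write $\chi_c=\chi(1/c)$. By Theorem 1, it suffices to fix $1<\gamma<\chi_c/\chi(0)$ and prove lower bounds on $\underline\Pi$ that approach $\gamma$. Choose $\beta$, $s_0$ and an integer $r$ such that
$$\beta\gamma<1,\qquad \chi^-:=\chi\big(d(\Omega^0(s_0))\big)<\beta\chi_c,\qquad r\ge\frac1{\gamma-1}.$$
This is possible because $d(\Omega^0(s))\to0$ as $s\to\infty$. Let $\theta>0$ be small.

*Step 1: The network.* There are $r+1$ *small rings* $\mathsf S_0,\dots,\mathsf S_r$, each with $m$ sites and no leaves. Put $m'=(r+1)m$. There is also a *big ring* $\mathsf B$ with $n$ sites, of which $cm'$ have $c+1$ targets and the rest have $c$. Bridges join the $r+2$ rings in a chain. We use $r+1$ fewer agents than sites, so that
$$N=n+m'-(r+1),\qquad M=cn+(c+1)m'\ge cN.$$
The parameters are chosen in the following order.

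1. Take $m$ large enough for Lemma 4(b).
2. Consider one agent touring a site with $c$ targets and dwelling $\sqrt{\rho_0}$ at each. By Lemma 3(c), take $\rho_0$ so small that these targets eventually have $\chi(d(\Omega))\ge(1-\theta/2)\chi_c$.
3. Take $n$ so large that the sites of $\mathsf B$ with $c$ targets contain at least $(1-\theta/2)M$ targets, and
$$M\chi^-+\big(m'+2(c+1)\big)\chi(1)\le\beta M\chi_c. \tag{9}$$
4. Let $L$ be the constant of Lemma 4(a) for $\mathsf B$, and put $\Lambda=\gamma\max\{r,L/\theta\}$.
5. For a large $C$, choose the long edges of each ring to give nominal cost $(\gamma-1)C$ for $\mathsf S_0$, $C/r$ for each of $\mathsf S_1,\dots,\mathsf S_r$, and $\theta C/L$ for $\mathsf B$. We use the large solutions $\rho$ of (8), which tend to infinity with $C$. Take $C$ large enough for Lemmas 4 and 5 and for Step 2.
6. Take $D$ large enough for Lemma 5 on every ring, and so that every window has
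$$\bar Y\le(1+\theta)M\chi_c. \tag{10}$$
This is possible by Lemma 2(a), concavity and $M\ge cN$. Give each bridge travel time $2D$.

*Step 2: Two schedules.* By Lemma 3(a), each of the following schedules can be set up in finite time.

In the first, $m$ agents stay at the targets of $\mathsf S_0$. Every other ring is circulated by one agent fewer than it has sites. By Lemma 4, for large $C$,
$$\limsup_{T\to\infty} J_T^*\le m\Omega_{ss}+(1+\theta)C+\theta C\le(1+3\theta)C. \tag{11}$$

In the second, every site of $\mathsf B$ has its own agent, which tours it as in item 2. Each small ring is circulated by $m-1$ agents. The long-run cost of $\mathsf B$ does not depend on $C$, so the total is at most $(1+2\theta)\gamma C$ for large $C$. Eventually $Y\ge(1-\theta)M\chi_c$. By Lemma 2(c),
$$\liminf_{T\to\infty} E_T^*\ge\frac{(1-\theta)M\chi_c}{(1+2\theta)\gamma C}. \tag{12}$$

*Step 3: An arbitrary window.* No agent belongs to two rings in one window, so the deficits sum to at least $r+1$.

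If some ring is stalled, the mean cost is at least $\gamma C$, by Lemma 5(b) and the choice of $\Lambda$. Otherwise every deficit is at most $1$, so at least $r+1$ rings are understaffed. Two cases remain.

- $\mathsf B$ is not understaffed. Then all small rings are, and the mean cost is at least $(1-\theta)\gamma C$.
- $\mathsf B$ is understaffed. We call such a window *cheap*. At least $r$ small rings are understaffed, each with nominal cost at least $C/r$, so the mean cost is at least $(1-\theta)C$. Since $\mathsf B$ is not stalled, Lemma 5(c) and (9) give $\bar Y\le\beta M\chi_c$.

*Step 4: Efficient schedules have few cheap windows.* Split $[0,T]$ into $\lfloor T/D\rfloor$ windows and a remainder, and let $f$ be the fraction of windows that are cheap. Step 3, (10) and Lemma 2(b) give
$$J_T\ge(1-\theta)C\,[\gamma(1-f)+f]-o(1), \tag{13}$$
$$R_T\le(1+\theta)M\chi_c\,[1-f+\beta f]+o(1).$$
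By (12), every limit point $f$ along an efficient family satisfies
$$1-5\theta\le\frac{(1-\theta)^2}{(1+\theta)(1+2\theta)}\le\frac{\gamma(1-f)+\beta\gamma f}{\gamma(1-f)+f}\le1-\frac{(1-\beta\gamma)f}{\gamma}.$$
Hence $f\le5\theta\gamma/(1-\beta\gamma)$. Combining (11) and (13), we obtain
$$\underline\Pi\ge\frac{1-\theta}{1+3\theta}\Big(1-\frac{5\theta\gamma}{1-\beta\gamma}\Big)\gamma.$$
The right side tends to $\gamma$ as $\theta\to0$. ∎

**Corollary 1.** For the objective $\hat J_T$ of [1], identical unstable targets and $M\ge cN$ with $c$ a positive integer, the worst-case price is exactly
$$\frac12\left(1+\sqrt{1+\frac{QG}{cA^2}}\right).$$
For arbitrary unstable targets, $\overline\Pi\le\kappa:=\max_i\frac12\big(1+\sqrt{1+Q_iG_i/A_i^2}\big)$. This bound is sharp for every value of $\kappa>1$.

*Proof:* Substitute (4) into Theorems 1 and 2, and note that $\chi_i(1)\le\kappa\chi_i(0)$. ∎

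**Remark 1.** The rewards $g(x)=x^\alpha$ with $0\le\alpha<1$ include plain sensing time. Their yields are weighted geometric means of $p$ and (4), so they are regular with $\chi(0)=0$. By Theorem 2, their price is unbounded for every unstable target model.

### D. One Agent and Three Targets

The networks of Theorem 2 are large. If the targets may differ, a very small network already has an arbitrarily large price.

**Theorem 3.** For the covariance reward and every $\sigma\in(0,1]$, there is a path of three unstable targets with one agent such that $\underline\Pi\ge2/(3\sigma)$.

*Proof:* Take the undirected path $1$–$2$–$3$ with $\rho_{12}=\sigma$ and $\rho_{23}=1$. Targets 1 and 2 have $(A,Q,G)=(\zeta,1,1/\zeta)$. Target 3 has $(A,Q,G)=(1,\mu/\theta^2,1/(\mu\theta^2))$. We choose $\theta\le1/4$, a dwell-time $\delta$, then $\mu$ and then $\zeta$ sufficiently small, in this order. Let $p$ be the fraction of $[0,T]$ spent at target 3.

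*Cost.* For $i=1,2$, the covariance $\Omega_i$ is at least the *age* of $i$, meaning the time since the agent was last there (or since time $0$). Cut $[0,T]$ at each completed crossing of the edge between 1 and 2.

An interior piece has length $l=w+\sigma$, where $w$ is spent on one side of this edge. It may contain round trips to target 3, of lengths $l_k=2+u_k$ with dwell-times $u_k$, where $\sum_kl_k\le w$. The age of the far endpoint integrates to $\sigma l+l^2/2$, and that of the near endpoint to $\sigma^2/2+\sum_kl_k^2/2$. Their sum is
$$2\sigma l+\frac{w^2}{2}+\sum_k\frac{l_k^2}{2}\ \ge\ 2\sigma l+\sum_kl_k^2\ \ge\ 2\sigma l+8\sum_ku_k. \tag{14}$$
In the first and last pieces, one age integrates to at least $l^2/2\ge10l-50$. Hence $J_T\ge2\sigma+8p-100/T$.

*Reward.* We always have $\Omega_3>\mu$, so $R_T\ge\mu p$. The contribution of target 3 to $Y$ is $\mu(2\theta^2+\mu/\Omega_3)$. There are at most $T/2+2$ absences from target 3, and $\mu/\Omega_3\le\theta$ after the first $\theta$ time units of each. Thus the mean contribution is at most $\mu(p+2\theta)+o(1)$. Targets 1 and 2 contribute at most $2\Omega_{1,ss}$, which is below $\mu\theta$ for small $\zeta$. By Lemma 2(b), $R_T\le\mu(p+3\theta)+o(1)$.

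*Two schedules.* Let every visit to target 1 or 2 last $\delta$, and every visit to target 3 last $2$. The first schedule repeats the tour $1,2,3,2$. As $\delta\to0$, it has $p\to1/(2+\sigma)\ge1/3$, and (14) becomes an equality. The second shuttles between 1 and 2, and visits 3 once per $\lceil1/\delta\rceil$ round trips. Its mean sum of ages tends to $2\sigma$.

Fix $\delta$. In both schedules, the long-run cost of target 3 is proportional to $\mu$. By Lemma 3(b), the long-run covariances of targets 1 and 2 tend to their ages as $\zeta\to0$. We can therefore arrange that
$$\limsup_{T\to\infty} J_T^*\le3\sigma,\qquad\liminf_{T\to\infty} E_T^*\ge\frac{(1-\theta)\mu}{8+6\sigma}.$$

On the other hand, any schedule with $p\le1/4$ has
$$E_T\le\mu\,\frac{p+3\theta}{2\sigma+8p}+o(1)\le\mu\Big(\frac1{8+8\sigma}+\frac{3\theta}{2\sigma}\Big)+o(1).$$
For small $\theta$, this is below the bound on $E_T^*$ by a fixed margin. Efficient families thus eventually have $p>1/4$, and hence $J_T\ge2$. ∎

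## V. The Price for Fast Agents

In this section we use the covariance reward and allow the $A_i$ to have any sign.

**Theorem 4.** Fix a network and multiply all its travel times by $\varepsilon$. Then $\limsup_{\varepsilon\to0}\overline\Pi\le2$. If all $A_i\ge0$, the bound is $3/2$. Neither constant can be lowered, even for $\underline\Pi$ and one agent.

*Proof:* Let $\mathcal J(p)=\sum_i\omega_i(p_i)$, where $\omega_i(0)\in(0,\infty]$ is defined as a limit. The ratio $\mathcal E=\mathcal R/\mathcal J$ is continuous on $[0,1]^M$. Extrema below are over $\mathcal P$.

*Step 1: Reduction to duty cycles.* Let $p\in\mathcal P$ have positive entries with sum $N$. It is a convex combination of indicator vectors of $N$-element sets. Occupy these sets cyclically, each for $\sqrt\varepsilon$ times its weight. The moves take time $O(\varepsilon)$ by Lemma 3(a). By Lemma 3(c), the long-run cost and reward tend to $\mathcal J(p)$ and $\mathcal R(p)$ as $\varepsilon\to0$. By monotonicity and continuity, such points $p$ approach both $\min\mathcal J$ and $\max\mathcal E$.

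Conversely, Lemma 2 gives $J_T\ge\mathcal J(\bar d)$ and $R_T\le\mathcal R(\bar d)+O(1/T)$, and all limit points of $\bar d$ lie in $\mathcal P$. Hence $J_T^*\to\min\mathcal J$ and $E_T^*\to\max\mathcal E$ as $T\to\infty$ and then $\varepsilon\to0$.

For efficient families, pass to a subsequence in this limit on which $\bar d\to\hat p$. The same inequalities force $\hat p$ to maximize $\mathcal E$, and they force $J_T=R_T/E_T\to\mathcal J(\hat p)$. Every limit point of $\overline\Pi$ or $\underline\Pi$ therefore equals $\mathcal J(\hat p)/\min\mathcal J$ for some maximizer $\hat p$ of $\mathcal E$.

*Step 2: Upper bound.* By (4),
$$\frac{p\,\chi_i'(p)}{\chi_i(p)}=\frac12\Big(1-\frac{A_i}{\sqrt{A_i^2+Q_iG_ip}}\Big)\le\nu, \tag{15}$$
where $\nu=1$ in general and $\nu=1/2$ if all $A_i\ge0$.

Since $\mathcal J(\hat p)<\infty$, we have $\hat p_i>0$ whenever $A_i\ge0$. Thus $\mathcal J$ and $\mathcal R$ are differentiable at $\hat p$. Let $p^*$ minimize $\mathcal J$, and put $\Delta=p^*-\hat p$. First-order optimality of $\hat p$ gives
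$$-\frac{\nabla\mathcal J(\hat p)\cdot\Delta}{\mathcal J(\hat p)}\le-\frac{\nabla\mathcal R(\hat p)\cdot\Delta}{\mathcal R(\hat p)}\le\frac{\sum_i\hat p_i\chi_i'(\hat p_i)}{\mathcal R(\hat p)}\le\nu.$$
Each concave function $1/\omega_i$ lies below its tangent at $\hat p_i$. Together with the Cauchy–Schwarz inequality, this gives
$$\frac{\mathcal J(\hat p)^2}{\mathcal J(p^*)}\le\sum_i\frac{\omega_i(\hat p_i)^2}{\omega_i(p_i^*)}\le\mathcal J(\hat p)-\nabla\mathcal J(\hat p)\cdot\Delta\le(1+\nu)\,\mathcal J(\hat p).$$
Hence $\mathcal J(\hat p)\le(1+\nu)\mathcal J(p^*)$.

*Step 3: Sharpness.* Take one agent and $n$ targets with $(A,Q,G)=(1/2,n^{-2},n^2)$. Add one target with $(A,Q,G)=(A_0,\mu,1/\mu)$, where $A_0\le0$ and $\mu=n^{-1/2}$.

Let $q$ be the duty cycle of the added target. Its yield is $\mu\varphi(q)$ and its cost is $\mu\varphi(q)/q$, where $\varphi(q)=A_0+\sqrt{A_0^2+q}$. By monotonicity, convexity of $\omega_i$ and strict concavity of $\chi_i$, a maximizer of $\mathcal E$ gives each other target the share $(1-q)/n$. These targets then have total yield at most $2/n$ and total cost between $1/(1-q)$ and $(1+1/n)/(1-q)$.

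As $n\to\infty$, it follows that $\min\mathcal J\to1$. Also, $\mathcal E/\mu$ converges to $\varphi(q)(1-q)$ on $(0,1)$, and is at most this function plus $o(1)$ uniformly. Every limit point $\hat q$ of the maximizers therefore maximizes $\varphi(q)(1-q)$. This function vanishes at $0$ and $1$, so $\hat q$ is a stationary point, and the limiting price is
$$\frac1{1-\hat q}=1+\frac{\hat q\,\varphi'(\hat q)}{\varphi(\hat q)}.$$
By (15), this equals $3/2$ for $A_0=0$ and tends to $2$ as $A_0\to-\infty$. ∎

## VI. A Ratio Objective Without Loss

Theorem 2 attributes the loss to the variation of the yield. The reward with constant yield $1$ is
$$g_i^\circ(x)=\frac{G_ix^2}{2A_ix+Q_i}.$$
Like the covariance reward, it is local, accrues only during dwells and has a closed-form integral. For $A_i>0$, (5) gives
$$\int_{t_0}^{t_1}\eta_i\,g_i^\circ(\Omega_i)\,dt=t_1-t_0+\frac1{2A_i}\log\frac{2A_i\Omega_i(t_0)+Q_i}{2A_i\Omega_i(t_1)+Q_i}.$$

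In the problem RHCP2 of [1], an agent leaves target $i$ at time $t$ and chooses a dwell-time $u$ at a neighbor $j$. No other target in the neighborhood of $i$ (which includes $i$) is observed in this plan. The agent maximizes $P(u)/Z(u)$, where $P$ is the reward collected at $j$ and $Z$ is the integrated cost of the neighborhood over $[t,t+\rho_{ij}+u]$.

**Theorem 5.** Suppose that all targets are unstable.

(a) With the rewards $g_i^\circ$, every network has $\overline\Pi=1$.

(b) For a given target model, the positive multiples of $g^\circ$ are the only regular rewards with $\overline\Pi=1$ on all networks of identical targets.

(c) With the reward $g_j^\circ$, the function $P/Z$ is unimodal on $[0,\infty)$.

*Proof:* Part (a) is (7) with $\chi_i\equiv1$. For (b), Theorem 2 with $c=1$ requires $\chi(1)=\chi(0)$, so $\chi$ is constant.

For (c), write $g=g_j^\circ$ and $x(u)=\Omega_j(t+\rho_{ij}+u)$. Let $W(u)>0$ be the cost of the other targets of the neighborhood at the same time. Then $P'=g(x)$ and $Z'=x+W$. By Assumption 1, $x'<0<W'$.

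At a stationary point, $\lambda=P/Z$ satisfies $g(x)=\lambda(x+W)$. Since $g(x)/x$ is increasing, $g'(x)\ge g(x)/x>\lambda>0$. Therefore
$$Z\,(P/Z)''=(g'(x)-\lambda)\,x'-\lambda W'<0.$$
Every stationary point is thus a strict local maximum, so there is at most one. There is exactly one, because $P/Z$ is positive for $u>0$ and vanishes at $u=0$ and as $u\to\infty$. ∎

**Remark 2.** The prices in this paper concern the optimization of the global ratio. They do not bound, in either direction, the closed-loop cost of a controller that plans only one move ahead.

## VII. Comparison with Reported Simulation Results

By (6), the numerator $R_T=-J_T\hat J_T$ contains the term $\sum_i2A_i/G_i$, which does not depend on the controller. The table gives $R_T$ as computed from Tables I and II of [1], for four problem configurations (PCs) and five controllers.

| PC | MTSP | BDC-P | RHC-P | BDC | RHC | Range of $J_T$ |
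|---|---|---|---|---|---|---|
| 1 | 13.6 | 14.4 | 13.8 | 14.0 | 13.8 | 84–119 |
| 2 | 12.3 | 21.3 | 12.7 | 12.8 | 12.8 | 71–155 |
| 3 | 32.0 | 31.7 | 32.2 | 31.8 | 32.0 | 129–269 |
| 4 | 26.1 | 27.3 | 26.8 | 27.5 | 27.5 | 113–231 |

Apart from one entry, $R_T$ varies by less than $7\%$ within each row, while $J_T$ can vary by a factor of two. This near constancy accounts for the agreement between the two objectives observed in [1]. The exceptional entry (PC 2, BDC-P) comes from a printed value of $1+\hat J_T$ that equals the adjacent one. It may be a transcription error, although we cannot verify this.

The worst case within the parameter ranges sampled in [1] is much less favorable. At their midpoint, $(A,Q,G)=(0.21,1.1,1/6)$, Corollary 1 gives $\kappa\approx1.64$. At the corner $(0.01,2.1,0.5)$, it gives $\kappa\approx51.7$.

## VIII. Conclusion

For unstable scalar targets and long missions, maximizing sensing efficiency minimizes the mean estimation error up to the factor $\kappa$. This factor cannot be improved, even for identical targets on planar networks. As travel times vanish, the worst case over all target parameters is $2$, or $3/2$ without stable targets. For unstable targets, the reward $G_i\Omega_i^2/(2A_i\Omega_i+Q_i)$ removes the loss.

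We have not determined the exact price for a non-integer number of targets per agent, or for a single agent at a given $\kappa$. The closed-loop behavior of RHC under the corrected reward is also left for future work.
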